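# A Short Proof of a Corrected Convergence Theorem for R-PERLE and R-MinRLE on Integer Lattices

Claude

*Autonomous unpublished manuscript*

We consider the four-part convergence theorem of Cooper, Hunter, and Nagaraj for the simulation optimization algorithms R-PERLE and R-MinRLE. The theorem is false as printed in their preprint, so we prove a corrected version. The limit set is allowed to be random. On infinite feasible sets, the level-set assumption must control all outside points simultaneously. With these two readings, and the original assumption that search budgets eventually stop binding, Parts (c) and (d) hold for the unchanged algorithms. Parts (a) and (b) hold as well, provided that at most two one-line safeguards are used when the objective values are not separated. The proof rests on one monotone set: the points weakly dominated by the current solution. Counterexamples show that neither reading, nor the first safeguard, can simply be dropped.

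*Key words:* multi-objective simulation optimization, retrospective approximation, almost sure convergence

## 1. Introduction

In multi-objective simulation optimization, several objectives are minimized together, and each is available only through Monte Carlo estimates. On a nonempty feasible set $\mathcal X\subseteq\mathbb Z^q$, the problem is

$$\text{Problem } M_d:\quad \text{minimize}_{x\in\mathcal X}\ \ g(x)=\big(\mathbb E[G_1(x,\xi)],\dots,\mathbb E[G_d(x,\xi)]\big).$$

Cooper et al. (2019) propose two retrospective approximation algorithms for it, R-PERLE ($d=2$) and R-MinRLE ($d\ge2$). Their main result, Theorem 1, describes how the returned sets approach a local efficient set. Our goal is a simpler proof. All references to their statements and pseudocode concern the preprint of 20 June 2019.

### 1.1. Challenges in Proving the Printed Statement

Three features prevent a proof of the theorem word for word.

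- **C.1 Ties.** The stopping test can overlook a neighbor that dominates a returned point while tying with it on an objective. Parts (a) and (b) can then fail (Test Problems A and B). The original proof misses this in its case (iii), where the true objective vectors are taken to be incomparable.
- **C.2 Random limits.** The printed quantifiers ask for a deterministic limit set, but different runs can reach different local solutions (Test Problem C).
- **C.3 Infinite feasible sets.** The printed Assumption 2 bounds an error probability for each point separately. The Borel–Cantelli step behind the original Lemma 3 needs a bound for the union of these errors. With only the pointwise bound, all four parts can fail (Test Problem D).

### 1.2. Existing Arguments

The only earlier proof we know is that of Cooper et al. (2019). Following Wang et al. (2013), it confines the iterates to a finite set on which strict comparisons are eventually estimated correctly. We keep that idea. Their proof then derives four comparison rules, transfers each clause of sample-path optimality to the true problem, and invokes a lemma, stated without proof, to extract an efficient subset.

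Our other ingredient is the monotone improvement of an archive of nondominated points. It is familiar from noise-free Pareto local search (Paquete et al. 2007) and from the theory of archiving (López-Ibáñez et al. 2011).

### 1.3. Overview of Contributions and Proof Approach

Let $\hat{\mathcal A}_\nu$ be the set returned in iteration $\nu$. Within a fixed finite set, let $\mathcal D_\nu$ consist of the points that $\hat{\mathcal A}_\nu$ weakly dominates under the *true* objectives. Under the hypotheses of §4, we show that eventually

$$\text{neighborhood of }\hat{\mathcal A}_\nu\ \subseteq\ \mathcal D_\nu\ \subseteq\ \mathcal D_{\nu+1}.$$

Hence $\mathcal D_\nu$ settles at a set $\mathcal D$, and both limit sets can be written down. The weakly efficient set is the union of the late iterates. The efficient set consists of the minimal points of $\mathcal D$.

The argument uses one comparison rule and none of the original lemmas. It needs no separate check that the returned points are sample-path locally optimal. It also shows why a single limit set serves all late iterations.

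### 1.4. Organization and Notation

We define optimality in §2 and describe the algorithms in §3. The theorem appears in §4 and the counterexamples in §5. Appendix A contains the entire proof of the theorem.

For vectors, $u\leqq v$ and $u<v$ are meant in every coordinate. We write $x\preceq y$ when $g(x)\leqq g(y)$.

## 2. Problem Context: Optimality Concepts

Fix $a\in[1,\infty)$. For $\mathcal A\subseteq\mathcal X$, let $\mathcal N(\mathcal A)$ be the set of feasible points within Euclidean distance $a$ of a point of $\mathcal A$. Let $\mathcal N'(\mathcal A)=\mathcal N(\mathcal A)\setminus\mathcal A$.

A point $x$ *weakly dominates* $y$ if $x\preceq y$. It *dominates* $y$ if also $g(x)\ne g(y)$, and it *strictly dominates* $y$ if $g(x)<g(y)$. A *local weakly efficient point* (LWEP) is strictly dominated by no feasible neighbor. A *local efficient point* (LEP) is dominated by no feasible neighbor. The global efficient set $\mathcal E$ consists of the points dominated by no feasible point.

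**Definition 1.** A nonempty set $\mathcal W\subseteq\mathcal X$ is a *local weakly efficient set* if its members are LWEPs, no member strictly dominates another, and every point of $\mathcal N'(\mathcal W)$ is weakly dominated by a member.

**Definition 2.** A nonempty set $\mathcal L\subseteq\mathcal X$ is a *local efficient set* if its members are LEPs, no member dominates another, and every point of $\mathcal N'(\mathcal L)$ is dominated by a member.

## 3. Solution Context: The Algorithms

### 3.1. The Sample-Path Problem

Iteration $\nu$ uses identically distributed replications $\xi_1,\dots,\xi_{m_\nu}$, where $2\le m_\nu\uparrow\infty$. Let $\bar G_\nu(x)$ and $\hat\sigma_\nu(x)$ be the vectors of sample means and sample standard deviations. The prefix "sample" means that $\bar G_\nu$ replaces $g$, and $\preceq_\nu$ denotes sample weak dominance.

The tolerance is $\hat\delta_\nu=\hat\sigma_\nu m_\nu^{-\beta_\delta}$, taken to be zero when $\beta_\delta=\infty$. We abbreviate the relaxed comparison by

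$$T_\nu(x,y):\qquad \bar G_\nu(x)-\hat\delta_\nu(x)\ \leqq\ \bar G_\nu(y)+\hat\delta_\nu(y).$$

Thus $x\preceq_\nu y$ implies $T_\nu(x,y)$.

The operation $\mathrm{ND}$ deletes from a finite set every point sample dominated by another member. By transitivity, each deleted point is sample dominated by a surviving one.

### 3.2. R-PERLE and R-MinRLE

Start from $\hat{\mathcal A}_0=\{x_0\}$. In each iteration, R-MinRLE runs Min and then RLE. R-PERLE runs Min, the rest of PE, and then RLE. When the search budget $b_\nu$ does not bind, these routines act as follows (Cooper et al. 2019, Algorithms 1–6 and Definition 8).

**Min** runs the descent method SPLINE on each objective, starting from the best point of $\hat{\mathcal A}_{\nu-1}$ (of $\hat{\mathcal A}_{\nu-1}\cup\{x_0\}$ in R-PERLE). This gives a set $\mathcal M$ of sample local minimizers, which are sample LWEPs. The output is $\mathcal A^0=\mathrm{ND}(\hat{\mathcal A}_{\nu-1}\cup\mathcal M\cup\{x_0\})$.

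**PE** filters $\mathcal A^0$ down to its set $\mathcal A^{\rm w}$ of sample LWEPs, keeping all of $\mathcal A^0$ if there are none. It outputs $\mathrm{ND}(\mathcal A^{\rm w}\cup\mathcal B\cup\{x_0\})$, where $\mathcal B$ is a finite set found by $\varepsilon$-constraint searches. No such search is run if, for some $k$, the closed intervals $\bar G_{k,\nu}(x)\pm\hat\sigma_{k,\nu}(x)m_\nu^{-\beta_\varepsilon}$, $x\in\mathcal A^{\rm w}$, share a point.

**RLE** adds $x_0$ to its input and applies $\mathrm{ND}$. It then repeatedly adds further points, together with $x_0$, and applies $\mathrm{ND}$ again. It returns the current set $\mathcal A$ as $\hat{\mathcal A}_\nu$ once every $x\in\mathcal N'(\mathcal A)$ strictly sample dominates no adjacent member and satisfies one of these conditions:

- (i) $w\preceq_\nu x$ for some $w\in\mathcal A$;
- (ii) $T_\nu(w,x)$ holds for some $w\in\mathcal A$ that $x$ sample dominates;
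- (iii) $x\preceq_\nu w$ for no $w\in\mathcal A$, and some $w\in\mathcal A$ satisfies $T_\nu(w,x)$ or $T_\nu(x,w)$.

### 3.3. Two Safeguards for Ties

**Safeguard 1.** Delete "or $T_\nu(x,w)$" from (iii).

**Safeguard 2.** Use $\mathcal A^0$ in place of $\mathcal A^{\rm w}$ in the output of PE.

Safeguard 1 changes nothing when $\beta_\delta=\infty$. Safeguard 2 does not concern R-MinRLE.

## 4. Asymptotic Behavior

### 4.1. Preliminaries and Assumptions

We keep the standing conventions of Cooper et al. (2019). With probability one (w.p.1), $\bar G_\nu(x)\to g(x)$ for each $x$, every iteration terminates, and the budgets bind in only finitely many iterations. The assumptions are numbered as in their paper.

**Assumption 1.** For each $x$ and $k$, there is $\alpha_k>0$ such that $\mathcal S_k(x)=\{y\in\mathcal X: g_k(y)\le g_k(x)+\alpha_k\}$ is finite.

**Assumption 2.** For each $x$ and $k$,
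$$\sum_\nu\mathbb P\{\bar G_{k,\nu}(y)\le\bar G_{k,\nu}(x)\text{ for some }y\in\mathcal X\setminus\mathcal S_k(x)\}<\infty .$$

**Assumption 3.** Each $G_k(x,\xi)$ has finite variance.

The printed Assumption 2 asks only for $\sum_\nu\sup_{y\notin\mathcal S_k(x)}\mathbb P\{\bar G_{k,\nu}(y)\le\bar G_{k,\nu}(x)\}<\infty$. We call this the *pointwise version*. The two versions are equivalent when $\mathcal X$ is finite.

**Assumption 4.** The map $g$ is injective.

**Assumption 5.** For some $\kappa>0$, we have $|g_k(x)-g_k(y)|>\kappa$ for all $k$ and all feasible $x\ne y$.

**Assumption 6.** Every LWEP lies in $\mathcal E$, and $\mathcal E$ is the only local efficient set.

### 4.2. Convergence of R-PERLE and R-MinRLE

**Theorem 1.** *Let Assumptions 1–3 and the standing conventions hold. Run R-PERLE ($d=2$) or R-MinRLE ($d\ge2$) with any $a\in[1,\infty)$, $x_0\in\mathcal X$, $\beta_\varepsilon\in(0,\infty)$, and $\beta_\delta\in(0,\infty]$. Safeguard 1 is required if Assumption 5 fails. Safeguard 2 is required in R-PERLE if Assumption 4 fails. Otherwise the safeguards are optional. Then w.p.1:*

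*(a) there is a local weakly efficient set $\mathcal W$ with $\hat{\mathcal A}_\nu\subseteq\mathcal W$ for all large $\nu$;*

*(b) under Assumption 4, there is a local efficient set $\mathcal L$ with $\mathcal L\subseteq\hat{\mathcal A}_\nu$ for all large $\nu$;*

*(c) under Assumption 5, there is a local efficient set $\mathcal L$ with $\hat{\mathcal A}_\nu=\mathcal L$ for all large $\nu$;*

*(d) under Assumptions 5 and 6, $\hat{\mathcal A}_\nu=\mathcal E$ for all large $\nu$.*

The sets $\mathcal W$ and $\mathcal L$ may depend on the run. Since Assumption 5 implies Assumption 4, Parts (c) and (d) apply to the original algorithms.

## 5. Test Problems: Counterexamples to the Printed Statement

This section justifies the corrections. It is not used in the proof of Theorem 1. All algorithms here run without safeguards.

In Problems A–C, the $\xi_i$ are independent fair signs. Take $m_1=2$, $m_\nu=25^\nu$ for $\nu\ge2$, and $\beta_\varepsilon=\beta_\delta=1/4$, with budgets too large to bind. The feasible sets are finite, so Assumptions 1–3 hold with large $\alpha_k$.

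Let $Z_\nu$ and $s_\nu$ be the sample mean and standard deviation of the first $m_\nu$ signs. Define
$$\Omega_0=\{|Z_\nu|\le m_\nu^{-1/4}/2\text{ for all }\nu\ge2\}.$$
Since $\mathbb E[Z_\nu^2\mid\xi_1,\xi_2]\le2/m_\nu$, Markov's inequality gives $\mathbb P\{\Omega_0\mid\xi_1,\xi_2\}\ge1-\sum_{\nu\ge2}8\cdot5^{-\nu}=3/5$. For $\nu\ge2$, the size $m_\nu$ is odd and $s_\nu^2\ge1-Z_\nu^2$. Hence on $\Omega_0$,

$$0<|Z_\nu|\le\min\{1/10,\ s_\nu m_\nu^{-1/4}\}\qquad(\nu\ge2).\tag{1}$$

Problem A uses only that SPLINE returns a sample local minimizer no worse than its starting point. Problems B–D lie in $(2\mathbb Z)^q$ with $a=2$, and use one more feature of SPLINE. Its line search takes a gradient from feasible vertices of a unit cube (Wang et al. 2013). In these problems no unit cube has two feasible vertices, so SPLINE moves only to better neighbors.

### 5.1. Test Problem A: Ties Defeat Parts (a) and (b)

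Run R-MinRLE with $d=3$, $a=1$, and $x_0=2$ on the following problem, which satisfies Assumption 4.

| $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $G(x,\xi)$ | $(4,4,0)$ | $(2,2,3)$ | $(0,0,4)$ | $(2+\xi,\,2-\xi,\,2+3\xi)$ | $(1+5\xi)(1,1,1)$ |

Work on $\Omega_0\cap\{\xi_1=\xi_2=1\}$. In iteration 1, the three objectives have the unique sample local minimizers $3$, $3$, and $1$. Point 3 sample dominates point 4. Hence $\hat{\mathcal A}_1=\{1,2,3\}$.

In later iterations, $3$, $3$, and $1$ are the unique sample global minimizers, so Min changes nothing. By (1), point 4 weakly sample dominates no member, and $T_\nu(4,2)$ holds. Thus point 4 passes (iii), and $\hat{\mathcal A}_\nu=\{1,2,3\}$ forever.

A local weakly efficient set containing $\{1,2,3\}$ must contain a point weakly dominating 4, namely 4 or 5. But 4 is not an LWEP, and 5 strictly dominates 2. So Part (a) fails.

In any nonempty subset of $\{1,2,3\}$, the right neighbor of the largest member is dominated by no member. So Part (b) fails. Both failures occur even with random limit sets.

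### 5.2. Test Problem B: Ties Defeat Part (a) with Two Objectives

Run either algorithm from $x_0=2$ on the following problem.

| $x$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $G(x,\xi)$ | $(0,1)$ | $(-\xi,2)$ | $(\xi,0)$ | $(-1,-1)$ |

Work on $\Omega_0\cap\{\xi_1=\xi_2=-1\}$ and argue by induction. If $Z_\nu<0$, point 2 strictly sample dominates point 4, and the output is $\{2\}$. If $Z_\nu>0$, Min returns $\{2,4\}$. By (1), the intervals on objective 1 meet, so PE runs no search. Point 6 passes (iii) through $T_\nu(6,2)$, and the output is $\{2,4\}$.

Given $\xi_1,\xi_2$, the probability that $Z_\nu>0$ tends to $1/2$. Therefore $\{2,4\}$ is returned infinitely often with conditional probability at least $1/2-2/5>0$.

A local weakly efficient set containing $\{2,4\}$ must contain 6 or 8. But 6 is not an LWEP, and 8 strictly dominates 2.

### 5.3. Test Problem C: The Limit Is Random

Let $x_0=4$, and let $G_1=G_2$ take the values $3\xi$, $2$, and $1-3\xi$ at the points $2$, $4$, and $6$. Assumption 5 holds.

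Either algorithm first returns $\{2\}$ if $Z_1=-1$, and $\{6\}$ if $Z_1=1$. On $\Omega_0$, both endpoints remain better than the midpoint, so the output never changes. Since 2 strictly dominates 6, no deterministic set satisfies Part (a), (b), or (c).

### 5.4. Test Problem D: The Pointwise Assumption Is Too Weak

Appendix B constructs a problem satisfying Assumptions 1 and 3–6, the pointwise version of Assumption 2, and the standing conventions. Its only local weakly efficient set is $\{x_0\}$. Yet either algorithm escapes to infinity with positive probability.

## 6. Concluding Remarks

All four parts of the corrected theorem follow from the growth of one finite set. We do not claim that Safeguard 2 is necessary. We also leave open whether Safeguard 1 can be omitted for $\beta_\delta\in[1/2,\infty)$, which includes the default value, or in Part (b) when $d=2$.

# Appendices

## A. Proof of Theorem 1

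*Proof of Theorem 1 Part (a).* The sets $\mathcal S=\bigcup_k\mathcal S_k(x_0)$ and $\mathcal F=\mathcal N(\mathcal S)$ are finite. A returned point is not sample dominated by $x_0$, so it is at least as good as $x_0$ on some sample objective. By Assumption 2 and the Borel–Cantelli lemma, w.p.1 we have $\hat{\mathcal A}_\nu\subseteq\mathcal S$ for all large $\nu$.

Also $\hat\delta_\nu(x)\to0$ w.p.1. Indeed, for finite $\beta=\beta_\delta$, the series $\sum_iG_k(x,\xi_i)^2/i^{1+2\beta}$ has finite mean. Kronecker's lemma then gives $\hat\delta_{k,\nu}(x)^2\le2m_\nu^{-1-2\beta}\sum_{i\le m_\nu}G_k(x,\xi_i)^2\to0$.

Fix a run outside the exceptional null sets. From some iteration on, no budget binds, $\hat{\mathcal A}_\nu\subseteq\mathcal S$, and for all $k$ and all $x,y\in\mathcal F$,

$$g_k(x)<g_k(y)\ \Longrightarrow\ \bar G_{k,\nu}(x)+\hat\delta_{k,\nu}(x)<\bar G_{k,\nu}(y)-\hat\delta_{k,\nu}(y).\tag{2}$$

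Consider only these iterations. By the contrapositive of (2), $T_\nu(x,y)$ implies $x\preceq y$ on $\mathcal F$. Define
$$\mathcal D_\nu=\{x\in\mathcal F: w\preceq x\text{ for some }w\in\hat{\mathcal A}_\nu\}.$$
We claim that

$$\mathcal N(\hat{\mathcal A}_\nu)\subseteq\mathcal D_\nu\subseteq\mathcal D_{\nu+1}.\tag{3}$$

*First inclusion.* Clearly $\hat{\mathcal A}_\nu\subseteq\mathcal D_\nu$. For $x\in\mathcal N'(\hat{\mathcal A}_\nu)$, the stopping test supplies a member $w$ with $T_\nu(w,x)$, and hence $x\in\mathcal D_\nu$, unless $x$ passes through the last alternative of (iii). That alternative is available only under Assumption 5. It would give $x\preceq w$, hence $g(x)<g(w)$, hence $x\preceq_\nu w$ by (2). But (iii) forbids this.

*Second inclusion.* Every point of the finite set $\mathcal D_\nu$ is weakly dominated by some $w\in\hat{\mathcal A}_\nu$ that is minimal, meaning that no point of $\mathcal D_\nu$ dominates it. It suffices to find $y\in\hat{\mathcal A}_{\nu+1}$ with $y\preceq_{\nu+1}w$. Iteration $\nu+1$ starts with such a point, namely $w$. Adding points and applying $\mathrm{ND}$ preserve the existence of one.

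The only other operation is the filter in PE without Safeguard 2, in which case Assumption 4 holds. Take $y\in\mathcal A^0$ with $y\preceq_{\nu+1}w$. If $y\in\mathcal M$, it passes the filter. If $y=x_0$, it is reinserted. Otherwise $y\in\hat{\mathcal A}_\nu$. By (2), minimality, and Assumption 4, the only $x\in\mathcal D_\nu$ with $x\preceq_{\nu+1}w$ is $w$ itself. Since $\mathcal D_\nu$ contains $y$ and all feasible neighbors of $w$, the point $y=w$ is a sample LWEP and passes the filter. This proves (3).

Since $\mathcal F$ is finite, $\mathcal D_\nu$ equals a fixed set $\mathcal D$ for all $\nu\ge\nu_1$. Put $\mathcal W=\bigcup_{\nu\ge\nu_1}\hat{\mathcal A}_\nu$. Then

$$\text{no point of }\mathcal D\text{ strictly dominates a point of }\mathcal W.\tag{4}$$

For if $x\in\mathcal D=\mathcal D_\nu$ strictly dominated $w\in\hat{\mathcal A}_\nu$, then so would a member of $\hat{\mathcal A}_\nu$. By (2), $\mathrm{ND}$ would have deleted $w$.

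By (3), $\mathcal N(\mathcal W)\subseteq\mathcal D$. Thus (4) gives the first two requirements of Definition 1, and the definition of $\mathcal D$ gives the third.

*Proof of Theorem 1 Part (b).* Under Assumption 4, $\preceq$ is a partial order. Let $\mathcal L$ be the set of minimal points of the finite nonempty set $\mathcal D$. For $\nu\ge\nu_1$, each $\ell\in\mathcal L$ is weakly dominated by a member of $\hat{\mathcal A}_\nu\subseteq\mathcal D$, which must be $\ell$ itself. Hence $\mathcal L\subseteq\hat{\mathcal A}_\nu$, and $\mathcal N(\mathcal L)\subseteq\mathcal D$ by (3).

No point of $\mathcal D$ dominates a point of $\mathcal L$, and every point of $\mathcal D\setminus\mathcal L$ is dominated by one. So $\mathcal L$ satisfies Definition 2.

*Proof of Theorem 1 Part (c).* Under Assumption 5, all dominance is strict. A point of $\mathcal W\setminus\mathcal L$ would therefore contradict (4). Thus $\mathcal L\subseteq\hat{\mathcal A}_\nu\subseteq\mathcal W\subseteq\mathcal L$ for $\nu\ge\nu_1$.

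*Proof of Theorem 1 Part (d).* Assumption 6 forces $\mathcal L=\mathcal E$. ∎

## B. Construction of Test Problem D

**The problem.** Let $\mathcal X=\{(2i,2j):i,j\in\mathbb Z_{\ge0}\}$, $a=2$, $x_0=(0,0)$, and $m_\nu=2^\nu$. Call $r=i+j$ the *level* of a point. Put $r_0=0$ and $r_\nu=100^\nu$ for $\nu\ge1$. Set $t_r=2^{\nu+2}$ for $r_{\nu-1}<r\le r_\nu$. Let $c_1=1$, with $c_{r+1}=3c_r/4$ if $r\in\{r_1,r_2,\dots\}$ and $c_{r+1}=2c_r$ otherwise.

The replications are independent pairs $\xi=(U,V)$ of independent uniform variables on $(0,1)$. The *ray* of $U$ is the lattice path whose level-$r$ point has $i=\lfloor U(r+1)\rfloor$. It contains a given level-$r$ point with probability $1/(r+1)$.

Both objectives equal a scalar $G$. Set $G(x_0,\xi)=0$, and at level $r\ge1$ set

$$G(x,\xi)=H(x,U)+K(x)\,\mathbb I\{V<100^{-r}\},\qquad H(x,U)=c_r\big(t_r^{-1}-\mathbb I\{x\text{ is on the ray of }U\}\big).$$

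Choose the constants $K(x)\ge0$ so that these means are distinct positive integers that increase with the level. Then Assumptions 1 and 3–6 hold, and $x_0$ is the only LWEP.

**The pointwise assumption.** We have $t_r=o(\sqrt r)$, while $c_r$ grows exponentially. As the level of $y$ grows, $\mathbb EH(y,U)\sim c_r/t_r\to\infty$. The standard deviation of $H(y,U)$ is at most $c_r/\sqrt{r+1}=o(c_r/t_r)$.

Fix $x$. Since $G\ge H$, Chebyshev's inequality applied to $H(y,U)-G(x,\xi)$ gives $\mathbb P\{\bar G_\nu(y)\le\bar G_\nu(x)\}\le1/m_\nu$ for all but finitely many $y$. For the remaining $y$ with $g(y)>g(x)$, applying it to $G(y,\xi)-G(x,\xi)$ gives $O(1/m_\nu)$. These bounds are summable.

**The budgets.** Because the objectives coincide, PE runs no $\varepsilon$-constraint search, and SPLINE and RLE follow strictly descending paths. Fix $\nu$. W.p.1, at all sufficiently high levels the $m_\nu$ rays are disjoint and the $K$ terms vanish. Off the rays, the sample values tend to infinity. On the rays, they rise from level $r_j$ to level $r_j+1$ for all large $j$.

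Thus no descending path is infinite. By König's lemma, each iteration needs only finitely many oracle calls. Choose the budgets successively so that $b_\nu$ binds with probability below $100^{-\nu}$. By the Borel–Cantelli lemma, the standing conventions hold.

**The escape.** Consider the event on which:

- $|U_1-U_2|\ge1/2$;
- for each $\nu\ge2$, the values $U_1,\dots,U_{m_\nu}$ are at least $1/r_{\nu-1}$ apart;
- $V_i\ge100^{-\nu}$ for all $\nu\ge1$ and $i\le m_\nu$;
- no budget binds.

By a union bound, its probability is at least
$$\frac14-\sum_{\nu\ge2}\frac{4^\nu}{100^{\nu-1}}-\sum_{\nu\ge1}\frac{2^\nu+1}{100^{\nu}}=\frac14-\frac16-\frac1{49}-\frac1{99}>0.$$

On this event, in iteration $\nu$, the rays are disjoint and the $K$ terms vanish at all levels $r\ge\max\{1,r_{\nu-1}-1\}$. At these levels, points off the rays have positive sample values. Points on a ray have value $-\theta_rc_r/m_\nu$, where

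$$\theta_r=1-\frac{m_\nu}{t_r}=\begin{cases}1/2,& r\in\{r_{\nu-1}-1,\,r_{\nu-1}\},\ \nu\ge2,\\ 3/4,& r_{\nu-1}<r\le r_\nu,\\ 7/8,& r=r_\nu+1.\end{cases}$$

Since $\frac34\cdot\frac34>\frac12$ and $\frac78\cdot\frac34<\frac34$, these negative values strictly decrease up to level $r_\nu$ and rise at the next level.

By induction, Min moves along the rays from level $r_{\nu-1}$ to level $r_\nu$, and RLE adds nothing. Thus $\hat{\mathcal A}_\nu$ lies on level $100^\nu$ for every $\nu\ge1$, and all four conclusions fail. ∎
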